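# Thresholded or Polynomially Bounded Elementwise Sparse Autoencoders Can Need Exponential Width to Match TopK

Claude

*Autonomous unpublished manuscript*

## Abstract

Trainable activations have been proposed as a replacement for the fixed nonlinearities of sparse autoencoders (SAEs), including TopK. We determine the worst-case cost of this replacement on unit-norm data for two classes: SAEs whose latents fire on halfspaces, and SAEs with arbitrary elementwise activations and polynomially bounded code energy. For fixed small $\varepsilon,\delta>0$ and large dimension $d$, we construct a distribution on which a TopK SAE of polynomial width, with $d^{\delta/5}\le k\le d^{\delta}$, has squared error at most $\varepsilon$. Every SAE in either class of width $N\le\exp(k^{1-\delta})$ needs $\Omega(d/\log N)$ active latents on average even to reach error $1-\varepsilon$. The result is nearly sharp. For $d^2\le N\le e^d$, a random rational SAE attains error $\varepsilon$ at that sparsity on any unit-norm data. At width $\exp(O(k\log M))$, a rational SAE matches any $k$-sparse code on $M$ atoms to within $\varepsilon$, with constant expected sparsity.

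## 1 Introduction

Sparse autoencoders describe the activations of a language model by a few directions from a large dictionary. Their architectures are ranked largely by reconstruction error at a given mean number of active latents, and much of the design effort has gone into the encoder nonlinearity. ReLU and JumpReLU treat each latent separately (Bricken et al., 2023; Rajamanoharan et al., 2024b). TopK lets the latents compete and keeps the $k$ largest (Gao et al., 2025).

Yin, Tang, Townsend and Yu (2026) push the first approach further. Their Rational Sparse Autoencoder (RSAE) learns the scalar activation itself. They prove that it beats a given TopK SAE at the same width and expected sparsity, provided $k$ is large and two hypotheses on the data and the teacher hold. These hypotheses require, among other things, that a fixed threshold already activates $k$ latents on average with variance $O(k)$.

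This leaves the underlying question open: **can a well-chosen activation do the work of competition?** We allow the replacement to re-optimize every weight, to learn a separate activation for every latent, and to be far wider and denser than its teacher. We ask only that its latents fire on halfspaces, or else that its code has polynomially bounded energy. In the worst case the answer is no until the width is exponential in nearly $k$, even when all inputs are normalized. At slightly larger width the answer is yes for every distribution on the sphere.

**Contributions.** We prove an exponential width separation between TopK and these two classes, at matched expected sparsity (Theorem 2). We prove distribution-free upper bounds for RSAEs on unit-norm data (Theorem 1). They show that our sparsity bound is tight up to a constant and that the width exponent $1-\delta$ cannot be raised above $1$. The main tool is a sparse distribution that every test of a few linear measurements and the norm confuses with dense noise, up to a small *relative* error and an exponentially small additive one (Theorem 4). Relative error is what controls exponentially many latents that each fire rarely.

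## 2 Preliminaries and Related Work

**Sparse autoencoders.** The input $X$ lies on the unit sphere $S^{d-1}$, and $|\cdot|$ is the Euclidean norm. An SAE of width $N$ has a Borel code $z(x)\in\mathbb R^N$ and reconstruction
$$\hat x(x)=b+\sum_{j=1}^N v_jz_j(x).$$
Its risk, expected sparsity and code energy are
$$\mathcal R=\mathbb E|X-\hat x(X)|^2,\qquad K=\mathbb E\|z(X)\|_0,\qquad \mathcal E=\mathbb E\sum_j|v_j|^2z_j(X)^2 .$$
The zero reconstruction has risk $1$. Decoder columns may have any norm unless we say otherwise.

Given affine pre-activations $h_j(x)$, a TopK SAE keeps the $k$ largest and sets the others to zero. An RSAE uses $z_j=[P(h_j)/Q(h_j)]_+$, with a shared polynomial $P$ and a shared denominator $Q(t)=1+\sum_{i\ge1}|b_i||t|^i$.

**Limits of one-layer encoders.** O'Neill et al. (2025) prove a gap between linear–nonlinear encoders and exact sparse inference. Garg, Kleinberg and Peng (2026) show that reading every $k$-sparse feature vector by linear probes, even with an activation, needs dimension nearly quadratic in $k$. These results concern a prescribed code, whereas our SAE may choose any dictionary and any code. Shevchenko et al. (2023) give reconstruction limits for odd activations on Gaussian data, without a sparsity budget. Hindupur et al. (2025) relate the receptive fields of ReLU, JumpReLU and TopK to the concepts they detect.

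**Competition and thresholds.** Maass (2000) proves a quadratic lower bound for threshold circuits computing winner-take-all. Dasgupta and Tosh (2020) compare winner-take-all with thresholding for random encoders, at widths exponential in the ambient or intrinsic dimension. Our upper bounds use random spherical caps, as do their construction and the filters of Becker et al. (2016). Depth separations (Eldan and Shamir, 2016; Daniely, 2017) exhibit targets that are hard for shallow networks. Our target is the identity, and the difficulty comes entirely from sparsity.

**Pseudorandomness.** Our proof borrows several ideas. Noise helps a low-entropy distribution fool tests in Haramaty, Lee and Viola (2018). Multilevel constructions fool spherical caps in Kothari and Meka (2015). Multiplicative comparison through Laplace-type noise comes from differential privacy (Dwork et al., 2006). We also use barycentric spanners (Awerbuch and Kleinberg, 2004).

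## 3 The Cost of Replacing TopK

We begin with what an RSAE can always do. One activation suffices:
$$\phi_0(t)=\Big[\frac{t}{1+|t|}\Big]_+ .$$

**Theorem 1 (Simulation).** *Let $X$ have any distribution on $S^{d-1}$, and let $\varepsilon\in(0,1)$.*

*(a) Suppose an SAE of width $M$, with an arbitrary encoder, has risk $\mathcal R^*$ and at most $k$ active latents on every input, where $1\le k\le M$. Then some RSAE with activation $\phi_0$ satisfies*
$$\mathcal R\le\mathcal R^*+\varepsilon,\qquad K\le 26/\varepsilon,\qquad N\le\exp\big(C_0\,\varepsilon^{-2}k\log(2M/\varepsilon)\big),$$
*where $C_0$ is an absolute constant.*

*(b) If $d$ is large in terms of $\varepsilon$ and $d^2\le N\le e^d$, then some RSAE of width $N$ with activation $\phi_0$ has $\mathcal R\le\varepsilon$ and $K\le 14d/(\varepsilon\log N)$.*

The lower bound holds under **either one** of the following assumptions.

**Assumption 1 (Threshold support).** There are $w_j,\theta_j$ such that $z_j(x)\ne0$ exactly when $w_j\cdot x>\theta_j$. The nonzero values may be arbitrary functions of the whole input, of any size.

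**Assumption 2 (Few measurements and polynomial energy).** For fixed integers $q,B\ge1$, we have $z_j(x)=\phi_j(W_jx)$ with $W_j\in\mathbb R^{q\times d}$ and $\phi_j$ an arbitrary Borel function. Moreover, $\mathcal E\le d^B$.

Assumption 1 covers ReLU, JumpReLU and the RSAEs constructed in the proofs of Yin et al. It still holds if a deep network supplies the active values. Assumption 2 with $q=1$ allows every elementwise activation, including rational functions of any degree with many positive lobes. Larger $q$ allows untied gates (Rajamanoharan et al., 2024a) and competition within groups of bounded size.

**Theorem 2 (Exponential separation).** *Fix $\varepsilon\in(0,1/3)$, $\delta\in(0,1)$ and integers $q,B\ge1$. There is a constant $C$ such that, for all sufficiently large $d$, there exist an integer $k\in[d^{\delta/5},d^\delta]$ and a distribution $\mu$ on $S^{d-1}$ with the following properties.*

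*(a) A TopK SAE with $k$ active latents, width at most $d^C$, unit-norm decoder columns and $\mathcal E\le2$ has risk at most $\varepsilon$.*

*(b) Every SAE that satisfies Assumption 1 or Assumption 2, has width $N\le\exp(k^{1-\delta})$ and has risk at most $1-\varepsilon$ satisfies*
$$K\ \ge\ c_0\,\varepsilon^4\,\frac{d}{\log(2N)},$$
*where $c_0>0$ is an absolute constant.*

**Corollary 3 (Near sharpness).** *Consider the distribution $\mu$ constructed for Theorem 2, and the SAEs satisfying Assumption 1 or 2. For $d^2\le N\le\exp(k^{1-\delta})$, the least expected sparsity needed for risk $\varepsilon$ at width $N$ is $\Theta_\varepsilon(d/\log N)$. The least width needed for risk $2\varepsilon$ with $K\le k$ lies between $\exp(k^{1-\delta})$ and $\exp(O(k\log k))$.*

The corollary combines the two theorems with the fact that our construction has $d\ge k^4$. The weights in Theorem 1(b) are sampled without reference to the data. So throughout this range of widths, optimizing the dictionary and the activation saves at most a constant factor in sparsity over a random SAE.

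Theorem 1 is proved in Appendix A.1, and Theorem 2 in Appendices A.2–A.4.

## 4 Construction of the Distribution

Fix the constants of Theorem 2 and set
$$a=\lceil3/\delta\rceil,\quad \ell=a^2-a,\quad p=q+1,\quad r=\lfloor(d/2)^{1/a^2}\rfloor,$$
$$k=r^a,\quad n=r^\ell,\quad D=kn,\quad m=k/r^2,\quad \Lambda=6p\ell\sqrt{rn},\quad \sigma=2\Lambda .$$
For large $d$ we have $2D\le d\le3D$, $\ d^{\delta/5}\le k\le d^\delta$ and $k^{1-\delta}\le m/r$. We regard $\mathbb R^D$ and $\mathbb R^{D+m}$ as coordinate subspaces of $\mathbb R^d$.

**Step 1: A hierarchy of features.** For $0\le i\le\ell$, split the first $D$ coordinates into consecutive *level-$i$ blocks* of length $r^i$. The $k$ blocks of level $\ell$ are the *top blocks*.

Let $\mathcal C_0=\{-1,1\}$. For $i\ge1$, the codebook $\mathcal C_i$ is a multiset of elements of $\mathcal C_{i-1}^r$, so each codeword concatenates $r$ codewords of the level below. Write $M_i$ for the size of $\mathcal C_i$. Lemma A.2 chooses the codebooks, all of size polynomial in $d$. A *level-$i$ atom* is a codeword of $\mathcal C_i$ placed in a level-$i$ block, with zeros elsewhere.

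The *sparse signal* $u\in\{\pm1\}^D$ has an independent uniform element of $\mathcal C_\ell$ in each top block, so it is a sum of $k$ atoms. The *dense signal* $u$ is uniform on $\{\pm1\}^D$.

**Step 2: Faint noise.** A *spike* at a block $\beta$ of level $i\ge1$ is a random vector
$$\xi_\beta=\sum_{t=1}^ps_th_t .$$
Each $h_t$ is a uniform element of $\mathcal C_{i-1}$ placed in a uniformly chosen level-$(i-1)$ block inside $\beta$. Each $s_t$ is uniform on $[-2r,2r]$.

Every block of level $i\ge1$ receives a Poisson$(r^i/D)$ number of spikes, and $\xi$ is the sum of all spikes. Let $\zeta\in\mathbb R^D$ have density proportional to $e^{-2D|\zeta|}$, and let $g\sim\mathcal N(0,I_m)$. All these choices are independent. Put
$$Y=(u+\xi+\zeta,\ \sigma g),\qquad X=Y/|Y| .$$
The subscripts "sp" and "de" refer to the sparse and the dense signal. The distribution in Theorem 2 is
$$\mu=(1-\varepsilon/8)\,\mu_{\rm sp}+(\varepsilon/8)\,\mu_{\rm de}.$$

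Let $\mathcal I$ be the event that no block is assigned two or more spikes. It has probability $1-o(1)$. A *test* is a function $\psi(Y)=F(WY,|Y|^2)$, where $W\in\mathbb R^{p\times d}$ and $F:\mathbb R^{p+1}\to[-1,1]$ is Borel.

**Theorem 4 (Indistinguishability with relative error).** *For large $d$ and the codebooks of Lemma A.2, every test satisfies*
$$\big|\mathbb E_{\rm sp}[\psi\mathbf 1_{\mathcal I}]-\mathbb E_{\rm de}[\psi\mathbf 1_{\mathcal I}]\big|\le D^{-B-2}\,\mathbb E_{\rm sp}|\psi|+2De^{-m/30}.$$

The idea is that $\mathcal C_{i-1}$ is much smaller than $\mathcal C_i$. A latent designed to detect one level-$i$ codeword is therefore triggered far more often by spikes than by that codeword. The coordinates $\sigma g$ hide the change in norm that would expose a spike. TopK escapes because competition can locate the few disturbed blocks and silence their latents.

## 5 Conclusion

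A learned activation cannot in general replace competition between latents at subexponential cost. For SAEs with threshold supports, and for elementwise SAEs with polynomial energy, matching a polynomial-size TopK SAE on normalized data can require width $\exp(k^{1-\delta})$. Width $\exp(O_\varepsilon(k\log M))$ always suffices to come within $\varepsilon$ on such data. Guarantees of the kind proved by Yin et al. therefore need hypotheses on the instance, even if all weights are retrained.

**Limitations.** The result is a worst-case statement and does not contradict the experiments of Yin et al. The codebooks are not explicit, the exponent $C$ is very large, and the TopK SAE is constructed, not trained. The bound concerns mean sparsity and does not rule out a small median. We do not cover SAEs that have both non-threshold supports and superpolynomial energy.

## Appendix A: Theoretical Derivation

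### A.1 Simulation by Random Caps

Fix $\tau\ge1$ and let $\rho=\mathbb P(\mathcal N(0,1)>\tau)$. For a unit vector $x$, let $w_x$ be a standard Gaussian vector conditioned on $w_x\cdot x>\tau$. Then $w_x=\gamma x+w^\perp$, where $w^\perp$ is standard Gaussian on $x^\perp$. The truncated normal $\gamma>\tau$ has $\mathbb E\gamma\le\tau+1$ and $\operatorname{Var}\gamma\le1$.

**Lemma A.1 (Random caps).** *Let $\lambda=N\rho\ge2$. Let $y:\mathbb R^d\to\mathbb R^d$ be Borel with $\mathbb E|y(w_x)|^2\le s$ for all unit $x$, and put $\bar y(x)=\mathbb E\,y(w_x)$. For every $\varepsilon'>0$, some RSAE of width $N$ with activation $\phi_0$ has $K\le2\lambda$ and*
$$\mathcal R\le\frac{\mathbb E|X-\bar y(X)|^2+s/\lambda}{1-1/\lambda}+\varepsilon'.$$

*Proof.* Draw independent standard Gaussians $w_1,\dots,w_N$, and let
$$\hat x(x)=\lambda^{-1}\sum_jy(w_j)\mathbf 1\{w_j\cdot x>\tau\}.$$
For fixed $x$, this has mean $\bar y(x)$ and total variance at most $s/\lambda$. So the mean risk is at most the numerator above.

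For fixed $x$, the number of active latents has mean $\lambda$ and variance at most $\lambda$. By Jensen's inequality the same holds for its average $K$ over $X$. Chebyshev's inequality gives $\mathbb P(K>2\lambda)\le1/\lambda$. Hence some draw has $K\le2\lambda$ and risk at most the displayed fraction.

Finally, $\phi_0(\Gamma(w_j\cdot x-\tau))$ has the same support as the indicator and converges to it boundedly as $\Gamma\to\infty$. ∎

*Proof of Theorem 1.* (a) For each set $S$ of $k$ teacher latents, take an $(\varepsilon/2)$-net of the unit ball of $\operatorname{span}(b,v_j:j\in S)$. Their union $\mathcal Y$ has at most $M^k(5/\varepsilon)^{k+1}$ points. By Pythagoras' theorem,
$$\mathbb E\operatorname{dist}(X,\mathcal Y)^2\le\min(1,\mathcal R^*)+\varepsilon/4 .$$
Let $y(w)$ be a point of $\mathcal Y$ nearest to $w/\tau$. Expanding the inequality that defines it gives
$$|x-y(w_x)|^2\le\operatorname{dist}(x,\mathcal Y)^2+4\max_{y\in\mathcal Y}|(w_x/\tau-x)\cdot y| .$$
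The maximum has expectation at most $(1+\sqrt{2\log(2|\mathcal Y|)})/\tau$. Choose $\tau$ to make this equal to $\varepsilon/16$. Jensen's inequality then gives
$$\mathbb E|X-\bar y(X)|^2\le\min(1,\mathcal R^*)+\varepsilon/2 .$$
Apply Lemma A.1 with $s=1$ and $N=\lceil12/(\varepsilon\rho)\rceil$, so that $12/\varepsilon\le\lambda\le13/\varepsilon$. The fraction in the lemma is at most $\mathcal R^*+11\varepsilon/12$, and $\log N=O(\tau^2)$.

(b) Put $\lambda=7d/(\varepsilon\log N)$ and choose $\tau$ so that $N\rho=\lambda$. For large $d$ we have $\rho\le N^{-1/2}$, and hence $\tau^2\ge\frac12\log N$. Take $y(w)=w/\mathbb E\gamma$. Then $\bar y(x)=x$, and we may take $s=1+d/\tau^2\le3d/\log N$. The fraction in Lemma A.1 is at most $2s/\lambda\le6\varepsilon/7$. ∎

### A.2 Indistinguishability with Relative Error

From now on $d$ is large, and asymptotic notation may depend on $\varepsilon,\delta,q,B$ but not on the SAE. Set
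$$\omega=e^{-m/30},\qquad \eta=D^{-B-5},\qquad Q_i=(D^2M_{i-1})^p .$$

**Size of the noise.** A level-$i$ spike has mean zero and norm at most $2p\sqrt{r\cdot r^i}$. The total number of spikes is Poisson$(\ell)$. The norm $|\zeta|$ has a Gamma law with shape $D$ and rate $2D$, so $\mathbb Ee^{D|\zeta|}=2^D$. Also $\sigma^2m=O(D/r)$. Consequently, for either signal,
$$\mathbb E|Y-u|^2=O(D/r),\qquad \mathbb E\big|X-u/\sqrt D\big|^2=O(1/r),\tag{1}$$
$$\mathbb P(|\zeta|>1)\le(2/e)^D\le\omega/2,\qquad \mathbb P(\mathcal I^c)\le\sum_{i=1}^\ell r^i/D\le2/k .\tag{2}$$

Call $y\in\mathbb R^D$ *admissible* if it is a sign vector plus at most two spikes assigned to each block. Within one top block, the level-$i$ spikes then sum to a vector of norm at most $4p\sqrt{r\cdot r^i}\sqrt{n/r^i}=4p\sqrt{rn}$. Hence
$$\text{an admissible vector has norm at most }\Lambda-1\text{ on each top block.}\tag{3}$$

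A *background* for a block $\beta$ is obtained from an admissible vector with at most one spike assigned to $\beta$ by deleting the sign vector on $\beta$. If $y_0$ is a background and $c$ is a sign vector on $\beta$, then $y_0+c$ and $y_0+c+\xi_\beta$ are admissible. Also $|y_0|\le D$.

**Smoothing.** For a test $\psi$, define $T\psi(y)=\mathbb E\,\psi(y+\zeta,\sigma g)$. Let $P$ be the orthogonal projection onto a $p$-dimensional subspace of $\mathbb R^D$ containing the $\mathbb R^D$-parts of the rows of $W$. By rotational invariance of $\zeta$,
$$T\psi(y)\text{ depends only on }Py\text{ and }|y| .\tag{4}$$
The log-density of $\zeta$ is $2D$-Lipschitz, so
$$|T\psi(y')-T\psi(y)|\le\big(e^{2D|y-y'|}-1\big)\,T|\psi|(y).\tag{5}$$

**Gate systems.** A *gate system* consists of a vector $b$ and finitely many triples $(w_j,\theta_j,v_j)$. Gate $j$ is *open* at $Y$ if $w_j\cdot Y>\theta_j|Y|$. Let $\Pi_Y$ project orthogonally onto the span of $b$ and the $v_j$ of the open gates. Put
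$$G(Y)=|\Pi_YY|^2/|Y|^2\in[0,1],\qquad G(0)=0 .$$

We use two published facts about set families.

- Suppose a family is described by $s$ real parameters, and membership is decided by one program using at most $t$ arithmetic operations and comparisons. Then its VC dimension is $O(st)$ (Goldberg and Jerrum, 1995).
- For a family of VC dimension $V$ and any distribution, an independent sample of size polynomial in $V$ and $1/\vartheta$ has, with probability at least $1/2$, all empirical frequencies within $\vartheta$ of the true probabilities (Vapnik and Chervonenkis, 1971).

For a function $f$ on $\mathcal C_{i-1}^r$, write
$$\partial_if=\big|\mathbb E_{c\sim\mathcal C_i}f(c)-\mathbb E_{c\sim\mathcal C_{i-1}^r}f(c)\big| .$$

**Lemma A.2 (Codebooks).** *There are codebooks of size polynomial in $d$ with the following properties. In (i) and (ii), $1\le i\le\ell$ and $c$ is placed in any level-$i$ block.*

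*(i) For every test $\psi$ and every $y_0\in\mathbb R^D$ with $|y_0|\le D$,*
$$\partial_i\,T\psi(y_0+\cdot)\le\frac{\eta}{Q_i}\max_{c\in\mathcal C_{i-1}^r}T|\psi|(y_0+c).$$

*(ii) For every system of at most $Q_iD^6$ gates and every $Y_0\in\mathbb R^d$, we have $\partial_i\,G(Y_0+\cdot)\le D^{-2}$.*

*(iii) Any two different entries $c,c'$ of $\mathcal C_\ell$ satisfy $|c\cdot c'|\le nr^{-1/4}$.*

*Proof.* Suppose $\mathcal C_{i-1}$ has been chosen. Put
$$\alpha=\frac{\eta}{Q_i},\qquad \tau=\frac{\alpha^2}{(64p)^2D^3},\qquad \Xi=\Big(\frac{2D^2}{\tau}+2\Big)^{p+1},\qquad \vartheta=\min\Big(\frac{\alpha}{2\Xi},D^{-2}\Big).$$
Consider two families of sets of vectors $c$. The first consists of intersections of $2p+2$ open or closed halfspaces. The second consists of the sets $\{c:G(Y_0+c)>t\}$ for the gate systems in (ii). By permuting coordinates, neither family depends on the block.

Both families have VC dimension polynomial in $D$ and $Q_i$. Indeed, gates can be evaluated by comparing signs and squares, and $\Pi_Y$ can be computed by Gram–Schmidt without normalization.

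Take $\mathcal C_i$ to be an independent sample from $\mathcal C_{i-1}^r$ that approximates both families within $\vartheta$. Its size is polynomial in $D$ and $M_{i-1}$. Since $\ell$ is constant, every $M_i$ is polynomial in $d$. Integrating over $t\in[0,1]$ proves (ii).

For (i), call the maximum $S$. In orthonormal coordinates on the range of $P$, the vector $(Pc,\,y_0\cdot c)$ lies in $[-D^2,D^2]^{p+1}$. Cover this box by at most $\Xi$ disjoint cubes of side $\tau$.

Suppose $c$ and $c'$ fall in the same cube, and put $y=y_0+c$ and $y'=y_0+c'$. Since $|c|=|c'|$,
$$|Py-Py'|\le p\tau,\qquad \big||y|^2-|y'|^2\big|\le2\tau,\qquad \big||P^\perp y|^2-|P^\perp y'|^2\big|\le6pD\tau .$$
Rotate $P^\perp y'$ to the direction of $P^\perp y$. By (4), this does not change $T\psi(y')$. The two points are now at distance at most
$$p\tau+\sqrt{6pD\tau}\le4p\sqrt{D\tau}=\alpha/(16D).$$
By (5), the function $T\psi(y_0+\cdot)$ varies by at most $\alpha S/4$ on each cube. Replacing it by one of its values on each cube gives
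$$\partial_i\,T\psi(y_0+\cdot)\le2\cdot\alpha S/4+\Xi\vartheta S\le\alpha S .$$

For (iii), the halfspace approximations show that each coordinate of a uniform element of $\mathcal C_{\ell-1}$ has mean at most $2\ell D^{-2}$ in absolute value. Let $c,c'$ be independent samples from $\mathcal C_{\ell-1}^r$. Then $|\mathbb E\,c\cdot c'|\le1$, and $c\cdot c'$ is a sum of $r$ independent terms bounded by $n/r$. Hoeffding's inequality gives
$$\mathbb P\big(|c\cdot c'|>nr^{-1/4}\big)\le2e^{-\sqrt r/8}.$$
A union bound over polynomially many pairs shows that the last sample can be chosen to satisfy (iii) as well. ∎

**Lemma A.3 (Masking the norm).** *Let $0\le F\le1$, $\ y\in\mathbb R^D$, $\ Y=(y,\sigma g)$ and $|\Delta|\le\sigma^2$. Then*
$$\mathbb E\,F(WY,|Y|^2+\Delta)\le2\,\mathbb E\,F(WY,|Y|^2)+\omega/2 .$$

*Proof.* Condition on the projection of $g$ onto a $p$-dimensional subspace containing the $\mathbb R^m$-parts of the rows of $W$. This fixes $WY$. The value $|Y|^2$ becomes a constant plus $\sigma^2Z$, where $Z$ is chi-squared with $m'=m-p$ degrees of freedom.

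On $[m'/2,\infty)$, the log-density of $Z$ has derivative in $[-1/2,1/2]$. So for $Z\ge m'/2+1$, a shift by at most $1$ changes the density by a factor of at most $e^{1/2}<2$.

Laurent and Massart (2000) prove $\mathbb P(Z\le m'-2\sqrt{m't})\le e^{-t}$. The remaining event therefore has probability at most $e^{-m'/25}\le\omega/2$. ∎

The next lemma is the key step. One spike imitates any change of codeword, at a cost that does not depend on $M_i$.

**Lemma A.4 (Domination).** *Let $\beta$ have level $i\ge1$, let $y_0$ be a background for $\beta$, and let $\psi\ge0$ be a test. For all $c,c'\in\mathcal C_{i-1}^r$ placed in $\beta$,*
$$T\psi(y_0+c)\le Q_i\,\mathbb E\,T\psi(y_0+c'+\xi_\beta)+\omega .$$

*Proof.* Consider the vectors $Ph$, where $h$ ranges over the level-$(i-1)$ atoms inside $\beta$. Among them choose a basis of their span with maximal volume. By Cramer's rule, every $Ph$ has coefficients in $[-1,1]$ in this basis. Pad the corresponding atoms to a list $h_1,\dots,h_p$.

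The vector $c-c'$ is a signed sum of $2r$ such atoms. Hence there is a vector $\xi^*=\sum_ts_t^*h_t$ with $|s_t^*|\le2r$ and $P\xi^*=P(c-c')$.

The vectors $y=y_0+c$ and $y'=y_0+c'+\xi^*$ are admissible, have $Py=Py'$, and differ in only one top block. By (3), $\big||y|^2-|y'|^2\big|\le\Lambda^2$. By (4), we may rotate $P^\perp y'$ to the direction of $P^\perp y$, after which $|y-y'|\le\Lambda$. For $|\zeta|\le1$ we then have
$$\big||y+\zeta|^2-|y'+\zeta|^2\big|\le\Lambda^2+2\Lambda\le\sigma^2 .$$
Apply Lemma A.3 conditionally on $\zeta$ and use (2). This gives
$$T\psi(y_0+c)\le2\,T\psi(y_0+c'+\xi^*)+\omega .$$

With probability at least $(8pr^2D\sqrt n\,M_{i-1})^{-p}$, a random spike picks $h_1,\dots,h_p$ and has $|s_t-s_t^*|\le1/(2pD\sqrt n)$ for every $t$. On this event $|\xi_\beta-\xi^*|\le1/(2D)$, so (5) gives
$$T\psi(y_0+c'+\xi^*)\le e\,T\psi(y_0+c'+\xi_\beta).$$
Finally, $2e\,(8pr^2D\sqrt n\,M_{i-1})^p\le Q_i$ for large $d$. ∎

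Combine Lemma A.2(i) with Lemma A.4, averaged over $c'\sim\mathcal C_i$. For every test and every background,
$$\partial_i\,T\psi(y_0+\cdot)\le\eta\;\mathbb E_{c\sim\mathcal C_i,\ \xi_\beta}\,T|\psi|(y_0+c+\xi_\beta)+\omega .\tag{6}$$

**Hybrids.** List the blocks of positive level as $\beta_1,\dots,\beta_J$, in order of nonincreasing level. Then $J\le D$. Let $u^{(0)}$ be the sparse signal. Obtain $u^{(j)}$ from $u^{(j-1)}$ by replacing the content of $\beta_j$, of level $i$, with a fresh sample from $\mathcal C_{i-1}^r$. Just before this step, that content is uniform on $\mathcal C_i$ and independent of the other coordinates. The last hybrid $u^{(J)}$ is the dense signal.

For a vector $\nu$ of nonnegative integers, let $\xi(\nu)$ be a sum of independent spikes, with $\nu_j$ of them at $\beta_j$. Let $\pi(\nu)$ be the Poisson probability of these counts, and let $\mathbf 1_S$ be the indicator vector of $S\subseteq[J]$. Define
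$$A_j(\nu)=\mathbb E\,T|\psi|\big(u^{(j)}+\xi(\nu)\big).$$

**Lemma A.5 (The sparse distribution controls all hybrids).** *For every test,*
$$\sum_{j=1}^J\ \sum_{\nu\in\{0,1\}^J}\pi(\nu)\,A_{j-1}(\nu+\mathbf 1_{\{j\}})\le4D^2\big(\mathbb E_{\rm sp}|\psi|+\omega\big).$$

*Proof.* For $\nu\in\{0,1,2\}^J$ with $\nu_j\le1$, inequality (6) applied to $|\psi|$ gives
$$A_j(\nu)\le A_{j-1}(\nu)+\eta A_{j-1}(\nu+\mathbf 1_{\{j\}})+\omega .$$
By induction on $j$, whenever $\nu\in\{0,1,2\}^J$ and $\nu_1,\dots,\nu_j\le1$,
$$A_j(\nu)\le\sum_{S\subseteq[j]}\eta^{|S|}A_0(\nu+\mathbf 1_S)+j(1+\eta)^j\omega .$$
The last term is at most $2D\omega$. Each nonempty subset of $[J]$ has a unique largest element, so for $\nu\in\{0,1\}^J$,
$$\sum_jA_{j-1}(\nu+\mathbf 1_{\{j\}})\le\sum_{\emptyset\ne S\subseteq[J]}\eta^{|S|-1}A_0(\nu+\mathbf 1_S)+2D^2\omega .$$
Every Poisson rate is at least $1/D$. Thus $\pi(\nu)\le(2D)^{|S|}\pi(\nu+\mathbf 1_S)$, and
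$$\sum_{\nu\in\{0,1\}^J}\pi(\nu)A_0(\nu+\mathbf 1_S)\le(2D)^{|S|}\,\mathbb E_{\rm sp}|\psi| .$$
Sum over $S$ and use $\eta^{-1}\big((1+2D\eta)^D-1\big)\le4D^2$. ∎

*Proof of Theorem 4.* The event $\mathcal I$ says that $\nu\in\{0,1\}^J$. Telescope from $u^{(0)}$ to $u^{(J)}$, apply (6) at each step, and average over these $\nu$. By Lemma A.5, the difference is at most
$$4D^2\eta\big(\mathbb E_{\rm sp}|\psi|+\omega\big)+D\omega\le D^{-B-2}\,\mathbb E_{\rm sp}|\psi|+2D\omega .\qquad∎$$

### A.3 Reconstruction by TopK

*Proof of Theorem 2(a).* A *feature* is a top-level atom divided by $\sqrt n$. It is a unit vector $f$, with score $s_f(x)=\sqrt k\,f\cdot x$. Call a top block *loud* if two different features in it have scores summing to more than $3/2$. A block that is not loud has at most one score above $3/4$.

Choose a constant $H$ such that a Poisson$(\ell)$ variable is at least $H$ with probability at most $\varepsilon/16$. An *expert* $U$ consists of at most $H$ top blocks, together with an unordered pair of different features in each. Its score is the affine function
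$$S_U(x)=\sum_{\{f,f'\}\in U}\big(s_f(x)+s_{f'}(x)-3/2\big).$$
By Lemma A.2(iii), different experts have different score functions. Since $X$ has a density on the unit sphere of $\mathbb R^{D+m}$, the highest-scoring expert is almost surely unique. If fewer than $H$ blocks are loud, its blocks are exactly the loud ones. Otherwise it has $H$ blocks.

Give each expert the following latents, each with an *inner score*.

- There are $k$ filler latents. Their inner scores are constants $4/5>t_1>\dots>t_k>3/4$. The $j$th has decoder column $(-1)^jv_*$, for a fixed unit vector $v_*$.
- If the expert has fewer than $H$ blocks, there is also one latent for each feature $f$ outside those blocks. It has inner score $s_f(x)$ and decoder column $f$.

Set $b=0$, and give each latent of $U$ the affine pre-activation
$$k^{-1/2}\big(1+\Gamma^{-1}S_U(x)+\Gamma^{-2}\cdot\text{inner score}\big).$$
The width is at most $(1+kM_\ell^2)^H\,k(1+M_\ell)$, which is polynomial in $d$.

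As $\Gamma\to\infty$, all pre-activations converge uniformly to $k^{-1/2}$. For almost every $x$, TopK eventually selects the $k$ latents of the winning expert with the largest inner scores.

The selected fillers form an initial segment, so their limiting contribution has norm at most $k^{-1/2}$. Every selected feature has score above $3/4$ and lies in a block that is not loud. So at most one feature is selected per block, and the limiting output has norm at most $1+k^{-1/2}$. The winning expert has at most $k$ features with score above $3/4$, so all of its features with score above $4/5$ are selected.

Now take the sparse signal. By (1) and (2), with probability at least $1-\varepsilon/16-o(1)$ there are fewer than $H$ spikes, $|\zeta|\le1$, and $|Y-u|\le r^{-1/4}\sqrt D$. On this event, consider any top block that contains no spike. Its true feature has score $1+o(1)$, and its other features have score $o(1)$ by Lemma A.2(iii).

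Hence fewer than $H$ blocks are loud, and the true feature is selected in all but at most $H$ blocks. The limiting output is within $(2H+1)/\sqrt k$ of $u/\sqrt D$, and therefore within $o(1)$ of $X$.

On all other inputs the limiting squared error is at most $4+o(1)$. So the limiting risk under $\mu$ is at most
$$4(\varepsilon/8+\varepsilon/16)+o(1)<\varepsilon .$$
For large $\Gamma$ the output norm is at most $2\sqrt k$. Dominated convergence therefore gives a finite $\Gamma$ with risk at most $\varepsilon$ and energy at most $2$. ∎

### A.4 The Lower Bound

**Lemma A.6 (Dense inputs).** *For any SAE of width $N$, let $\Pi$ project orthogonally onto the span of $b$ and the decoder columns active at $X$. Then*
$$\big(\mathbb E_{\rm de}|\Pi X|^2\big)^{1/2}\le\Big(\frac{4\log(2N)\,\mathbb E_{\rm de}\|z\|_0}{D}\Big)^{1/2}+o(1).$$

*Proof.* For fixed $S\subseteq[N]$, let $\Pi_S$ project onto $\operatorname{span}(b,v_j:j\in S)$. Let $w$ be an independent standard Gaussian vector. Since $\cosh t\le e^{t^2/2}$,
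$$\mathbb E\,e^{|\Pi_Su|^2/4}=\mathbb E\,e^{u\cdot\Pi_Sw/\sqrt2}\le\mathbb E\,e^{|\Pi_Sw|^2/4}\le2^{(|S|+1)/2}.$$
Summing over all possible supports gives
$$\mathbb E_{\rm de}\Big[(2N)^{-\|z\|_0}e^{|\Pi u|^2/4}\Big]\le\sum_S(2N)^{-|S|}2^{(|S|+1)/2}\le\sqrt2\,e^{1/\sqrt2}<3 .$$
By Jensen's inequality,
$$\mathbb E_{\rm de}|\Pi u|^2\le4\log(2N)\,\mathbb E_{\rm de}\|z\|_0+4\log3 .$$
Now apply (1) and the triangle inequality. ∎

**Lemma A.7 (Threshold gates).** *Suppose a system of $N\le1/\omega$ gates has at most $2d$ open gates on average under the sparse distribution. Then $\mathbb E_{\rm sp}G\le\mathbb E_{\rm de}G+o(1)$.*

*Proof.* Consider hybrid step $j$, at a block $\beta$ of level $i$, with spike counts $\nu\in\{0,1\}^J$. Given the background $y_0$ and the noises $\zeta$ and $g$, write
$$Y(c)=(y_0+c+\zeta,\ \sigma g).$$
Call a gate *live* if it is open at $Y(c)$ for some $c\in\mathcal C_{i-1}^r$. We first show that few gates are live.

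Fix a gate $(w,\theta)$. Its indicator $\psi$ is the test given by $F(t,s)=\mathbf 1\{t>\theta\sqrt{s_+}\}$. Let $c^*$ maximize $w\cdot c$ over $\mathcal C_{i-1}^r$. Put $\Delta=-\Lambda^2$ if $\theta\ge0$, and $\Delta=\Lambda^2$ otherwise.

If $|\zeta|\le1$, then by (3) all the values $|Y(c)|^2$ are within $\Lambda^2$ of each other. In that case a live gate satisfies
$$F\big(w\cdot Y(c^*),\,|Y(c^*)|^2+\Delta\big)=1 .$$
Lemma A.3, inequality (2) and Lemma A.4 now give
$$\mathbb P(\text{live}\mid y_0)\le2\,T\psi(y_0+c^*)+\omega\le2Q_i\,\mathbb E_{c\sim\mathcal C_i,\ \xi_\beta}T\psi(y_0+c+\xi_\beta)+3\omega .$$
Average over $y_0$ and $\nu$, apply Lemma A.5, and sum over the gates:
$$\mathbb E\big[\#\{\text{live gates}\}\,\mathbf 1_{\mathcal I}\big]\le8Q_iD^2(2d+1)+3\le Q_iD^4 .$$

By Markov's inequality, the probability that $\mathcal I$ holds and more than $Q_iD^6$ gates are live is at most $D^{-2}$. Gates that are not live do not affect $G(Y(c))$. When at most $Q_iD^6$ gates are live, Lemma A.2(ii) therefore applies to them.

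So each hybrid step changes $\mathbb E[G\mathbf 1_{\mathcal I}]$ by at most $2D^{-2}$. There are at most $D$ steps, and $\mathbb P(\mathcal I^c)=o(1)$. ∎

*Proof of Theorem 2(b).* We have $N\le e^{m/r}$. Put
$$\kappa=\big(K\log(2N)/D\big)^{1/2}.$$
Since $D\ge d/3$, it suffices to prove $\kappa\ge\varepsilon^2/65$. We may assume $\kappa\le1$, and then $K\le d$.

For nonnegative quantities, $\mathbb E_{\rm sp}\le2\,\mathbb E_\mu$ and $\mathbb E_{\rm de}\le(8/\varepsilon)\,\mathbb E_\mu$. Lemma A.6 gives
$$\big(\mathbb E_{\rm de}|\Pi X|^2\big)^{1/2}\le\sqrt{32/\varepsilon}\;\kappa+o(1).\tag{7}$$

*Under Assumption 1.* The SAE defines a gate system with $G=|\Pi X|^2$. Its reconstruction lies in the range of $\Pi$, so $|X-\hat x|^2\ge1-G$. By Lemma A.7 and (7),
$$\varepsilon\le1-\mathcal R\le\mathbb E_\mu G\le\mathbb E_{\rm de}G+o(1)\le32\kappa^2/\varepsilon+o(1).$$
Hence $\kappa\ge\varepsilon/6$ for large $d$.

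*Under Assumption 2.* Since $\mathcal R\le1$, we have $\mathbb E_\mu|\hat x|^2\le4$. Cauchy–Schwarz and (7) give
$$\mathbb E_{\rm de}|X\cdot\hat x|=\mathbb E_{\rm de}|\Pi X\cdot\hat x|\le32\kappa/\varepsilon+o(1).\tag{8}$$
We transfer this bound to the sparse distribution.

Discard zero decoder columns and rescale the rest to unit norm. Cauchy–Schwarz gives
$$\mathbb E_\mu\sum_{j\ge1}|z_j|\le\sqrt{K\mathcal E}\le d^B,$$
and hence $|b|\le2+d^B$. Write $b=v_0z_0$, with $v_0$ a unit vector and $z_0$ a constant. Then $\mathbb E_{\rm sp}\sum_{j\ge0}|z_j|\le8d^B$.

Let $L=e^{m/100}$, which exceeds $|b|$. For $0\le j\le N$, define
$$\psi_j(Y)=L^{-1}(v_j\cdot X)\,z_j(X)\,\mathbf 1\{|z_j(X)|\le L\}.$$
This depends only on $W_jY$, $v_j\cdot Y$ and $|Y|$, so it is a test. For either signal, the energy bound gives
$$\mathbb E\Big|X\cdot\hat x-L\sum_j\psi_j\Big|\le\frac{8d^B}{\varepsilon L}=o(1).$$
Summing Theorem 4 over $j$, we obtain
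$$\big|\mathbb E_{\rm sp}[X\cdot\hat x\,\mathbf 1_{\mathcal I}]-\mathbb E_{\rm de}[X\cdot\hat x\,\mathbf 1_{\mathcal I}]\big|\le8d^BD^{-B-2}+2(N+1)LD\omega+o(1)=o(1).$$
The contribution of $\mathcal I^c$ to $\mathbb E_{\rm sp}[X\cdot\hat x]$ is $o(1)$, by Cauchy–Schwarz and (2). Together with (8), this gives $\mathbb E_\mu[X\cdot\hat x]\le32\kappa/\varepsilon+o(1)$. Therefore
$$\varepsilon\le1-\mathcal R=2\,\mathbb E_\mu[X\cdot\hat x]-\mathbb E_\mu|\hat x|^2\le64\kappa/\varepsilon+o(1),$$
and $\kappa\ge\varepsilon^2/65$ for large $d$. ∎
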